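# Exponential User Capacity of Planar Multi-hop CDMA Networks under Selfish Power Control

Claude

*Autonomous unpublished manuscript*

## Abstract

*We study the energy-efficiency game in a multi-hop DS-CDMA network of $K$ nodes placed uniformly at random in a square. Each node forwards to the nearest node closer to a central access point, and the channels have path-loss exponent $\alpha>2$ and independent static Rayleigh fading. The nodes are synchronous and full-duplex, use random binary spreading sequences of length $N$, and choose their own linear receivers and uncapped transmit powers. We prove that a Nash equilibrium, at which every link meets its SINR target, exists with probability $\exp(-\lambda K2^{-N})+o(1)$, for a constant $\lambda$ that we identify. The user capacity is therefore proportional to $2^N$. When $K=o(2^N)$, the equilibrium asymptotically attains the energy efficiency of an interference-free network. In the same network, matched filters need $N=K^{\alpha/4+o(1)}$. Even centrally designed real sequences need $N$ of order $\log K/\log\log K$, and independent spherical sequences attain that order.*

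## 1 Introduction

A multi-hop network saves energy by using short links, and it lets distant links share signal dimensions. With code-division multiple access (CDMA) and random spreading, it can also do without a schedule: all nodes transmit at once, and each tunes its own power and receiver. The basic questions are how much bandwidth this lack of coordination requires and how much energy it wastes.

Betz and Poor [1, 2] approached these questions by carrying the bits-per-joule game of [3] over to multi-hop networks. In [1] they extended the Tse–Hanly equations [4], assuming independent channel gains with fixed distributions and powers that depend only on each node's own gain. Under those assumptions, the number of users $K$ grows linearly with the processing gain $N$. Their simulations, however, concern a planar network, which the assumptions do not cover. There, with $K=100$, selfish nodes with minimum mean-square error (MMSE) receivers were already close at $N=50$ to the best allocation with a common signal-to-interference-plus-noise ratio (SINR). Selfish nodes with matched filters had almost no utility even at $N=300$.

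Other work addresses parts of the problem. Buzzi and Poor [5] obtain Pareto-optimal multi-cell equilibria when the sequences are optimized and $K\le N$. For Poisson networks with fixed powers, [6, 7] analyze a typical MMSE link and allow some links to fail. Requiring every link to succeed makes rare local configurations decisive, as [8] shows for randomly thinned lattices. Negi and Rajeswaran [9] make CDMA interference negligible by using a bandwidth polynomial in $K$. With coordinated assignments, connectivity can be achieved using logarithmically many bands [10], or $O(\log^*K)$ slots with power control and no fading [11]. We know of no earlier sharp threshold for the simultaneous feasibility of all links in a randomly spread spatial network.

We determine this threshold for the network simulated in [1]. Sections 2 and 3 describe the model and the game. Section 4 proves that the threshold is $N=\log_2K+O(1)$ and gives the exact limit law. Necessity is a birthday argument: two strongly coupled links cannot share a sequence. The main work is to show that, with high probability, nothing else prevents an equilibrium. Section 5 proves that above the threshold the equilibrium is asymptotically socially optimal among all allocations, SINR-balanced or not. Section 6 treats matched filters and general real sequences, and Section 7 concludes.

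## 2 System Model

Let $X_1,\dots,X_K$ be independent uniform points in a square of area $K$, centered at the access point $X_0=0$. Write $d_{rj}=|X_r-X_j|$. Node $k$ transmits to $m(k)$, the nearest of the points $X_r$ with $|X_r|<|X_k|$. We call this link $k$, and its length is $l_k=d_{m(k)k}$. The links form the radial spanning tree of [12].

The power gain from node $j$ to receiver $r\ne j$ is
$$g_{rj}=F_{rj}\,d_{rj}^{-\alpha},$$
where $\alpha>2$ and the $F_{rj}$ are independent exponential variables of mean one. As in [1], a node does not interfere with its own reception, so $g_{jj}=0$. The simulations in [1] have $\alpha=4$. Rescaling the square or the gains does not affect our results. By *the network* we mean the positions and the fading variables.

Except in Theorem 6.2, the spreading sequences $\mathbf s_k$ are independent and uniform on $\Sigma=\{\pm N^{-1/2}\}^N$, and independent of the network. Transmission is synchronous, node $k$ uses power $p_k$, and the noise is white with variance $\sigma^2>0$. Define
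$$q_k=\frac{p_kg_{m(k)k}}{\sigma^2},\qquad y_{rj}=\frac{g_{rj}}{g_{m(j)j}},\qquad x_{kj}=y_{m(k)j}\ \ (j\neq k),\qquad x_{kk}=0 .$$
Two links with the same receiver have $x_{kj}=x_{jk}=1$. A linear receiver $\mathbf c$ for link $k$, scaled so that $\mathbf c^T\mathbf s_k=1$, has SINR
$$\gamma_k=\frac{q_k}{I_k(\mathbf q,\mathbf c)},\qquad I_k(\mathbf q,\mathbf c)=|\mathbf c|^2+\sum_jx_{kj}q_j(\mathbf c^T\mathbf s_j)^2 .$$
The MMSE receiver minimizes the denominator. The minimum $I_k(\mathbf q)$ is nondecreasing in $\mathbf q$ and satisfies
$$\frac1{I_k(\mathbf q)}=\mathbf s_k^T\Big(\mathbf I+\sum_jx_{kj}q_j\mathbf s_j\mathbf s_j^T\Big)^{-1}\mathbf s_k\le1. \tag{1}$$

Throughout, $n=\log K$ and $K$ is large. "With high probability" (w.h.p.) means with probability tending to one as $K\to\infty$. The positive constants $C$ and $c$ may change from line to line. They depend only on $\alpha$ and on the target $\gamma$ defined next.

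## 3 The Power-Control Game

Node $k$ chooses $p_k>0$ and the receiver for its link so as to maximize
$$u_k=R_0\,\frac{f(\gamma_k)}{p_k}=\frac{R_0\,g_{m(k)k}}{\sigma^2}\cdot\frac{f(\gamma_k)}{\gamma_k}\cdot\frac1{I_k(\mathbf q,\mathbf c)}. \tag{2}$$
Here $R_0$ is the information rate and $f\ge0$ is the efficiency function, with $f(0)=0$. We assume that $f(t)/t$ has a unique maximizer $\gamma\in(0,\infty)$.

By (2), the best response is to use the MMSE receiver and set $\gamma_k=\gamma$. The Nash equilibria are thus the solutions of $\mathbf q=\gamma I(\mathbf q)$. The map $\gamma I$ is a standard interference function, which gives the following known result.

**Fact 3.1** (Yates [13]; Ulukus and Yates [14]). *An equilibrium exists if and only if some $\mathbf q>0$ satisfies $\mathbf q\ge\gamma I(\mathbf q)$. The equilibrium vector $\mathbf q^*$ is then unique and is at most every such $\mathbf q$. Simultaneous best responses converge to it from every starting point.*

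So an equilibrium exists exactly when some powers and linear receivers give every link SINR at least $\gamma$. Under a power limit $P_{\max}$, as in [1], the same point is the SINR-balanced equilibrium provided that $\max_kp_k^*\le P_{\max}$. Theorem 5.1 determines how large the limit must be.

Call two links *twins* if $\mathbf s_j=\pm\mathbf s_k$. Say that they *conflict* if $\gamma^2x_{kj}x_{jk}\ge1$. Conflict depends only on the network.

**Lemma 3.2.** *If two conflicting links are twins, there is no equilibrium.*

*Proof.* For twins, $\mathbf c^T\mathbf s_k=1$ forces $(\mathbf c^T\mathbf s_j)^2=1$. At an equilibrium we would therefore have $q_k>\gamma x_{kj}q_j$ and $q_j>\gamma x_{jk}q_k$. Multiplying these gives a contradiction. □

## 4 Asymptotically Large Networks: The User Capacity

To define the constant in the limit law, take a unit-intensity Poisson process in the plane and add a point at the origin. Let each point transmit to the nearest point with a smaller first coordinate, and assign gains as in Section 2. Let $\lambda=\lambda(\alpha,\gamma)$ be the expected number of links that conflict with the link leaving the origin.

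**Theorem 4.1.** *For every $\alpha>2$ and $\gamma>0$ we have $0<\lambda<\infty$. As $K\to\infty$, uniformly in $N\ge1$,*
$$\mathbb P\{\text{an equilibrium exists}\}=\exp(-\lambda K2^{-N})+o(1). \tag{3}$$
*Moreover, w.h.p. an equilibrium exists if and only if no two conflicting links are twins.*

In particular, fix $\epsilon\in(0,1)$ and let $N\to\infty$. The largest $K$ for which all links can meet the target with probability at least $1-\epsilon$ is
$$(1+o(1))\,\frac{2^N}{\lambda}\log\frac1{1-\epsilon}.$$
The SINR target and the path-loss exponent affect only the constant factor.

### 4.1 Proof of Theorem 4.1

When $N$ is about $\log_2K$, an error probability $e^{-cN}$ with a small $c$ does not survive a union bound over the links. We need to classify the ways a receiver can fail, down to probability $2^{-(1+c)N}$. We then need to show that the power increases which repair those failures do not spread through the network.

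We first show that every receiver has $o(\log K)$ strong interferers. Next we show that nulling them is costly only when one has almost the same sequence as the desired signal. Finally we construct feasible powers.

#### The network

**Lemma 4.2.** *For distinct $j,k\ge1$ and all $t>0$,*
$$d_{jk}\ge\min(l_j,l_k),\qquad \mathbb P\{l_k>t\mid X_j,X_k\}\le e^{-t^2/6}.$$
*W.h.p. all links have length at most $n$, and at least $K/2$ have length at least $1/n$.*

*Proof.* Of the two nodes, the one closer to the origin is an eligible receiver for the other. This gives the first inequality.

If $l_k>t$, then $|X_k|>t$, and the open disc of radius $t/2$ centered at $X_k(1-t/(2|X_k|))$ contains no node. At least a quarter of this disc lies in the square. The probability is thus at most $(1-\pi t^2/(16K))^{K-2}\le e^{-t^2/6}$.

The last claims follow from a union bound, and from Markov's inequality with $\mathbb P\{l_k<1/n\}\le\pi/n^2$. □

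Fix $\nu=(2+\alpha)/2\in(2,\alpha)$. For independent exponential variables, $\mathbb P\{F/F'>t\}=1/(1+t)$. Hence, for $0<\theta<1$ and $r\ne j$,
$$\mathbb E[y_{rj}^\theta\mid\text{positions}]\le C_\theta(l_j/d_{rj})^{\alpha\theta}. \tag{4}$$
This includes the case $r=m(j)$. Given the positions, the families $(y_{rj})_r$ for different $j$ are independent.

We measure the load on link $k$ by a truncated sum, similar to the effective interference of [4]:
$$D_k(T)=\sum_j\min(1,Tx_{kj}).$$

**Lemma 4.3.** *We have $\mathbb ED_k(1)\le C$, and the expected number of pairs with $\gamma^2x_{kj}x_{jk}\ge1/4$ is at most $CK$. Also $0<\lambda<\infty$, and the number $Z$ of unordered conflicting pairs satisfies $Z/K\to\lambda/2$ in probability.*

*Proof.* If $l_k\le d_{jk}/2$, then $d_{m(k)j}\ge d_{jk}/2$. So (4) with $\theta=\nu/\alpha$, together with Lemma 4.2, gives
$$\mathbb E[\min(1,x_{kj})\mid X_j,X_k]\le C\min(1,d_{jk}^{-\nu}). \tag{5}$$
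The right side is integrable over the plane, which proves the first claim. The second follows because $\gamma^2x_{kj}x_{jk}\ge1/4$ forces $\max(x_{kj},x_{jk})\ge1/(2\gamma)$.

For fixed $w\geq1$, let $\xi_k^w$ count the links $j$ that conflict with $k$ and satisfy $d_{jk},l_j,l_k\le w$. By (5) and Lemma 4.2,
$$\mathbb E\Big|\frac{2Z}K-\frac1K\sum_k\xi^w_k\Big|\le C\big(w^{2-\nu}+w^2e^{-w^2/6}\big). \tag{6}$$
The variable $\xi_k^w$ is determined by the nodes within distance $2w$ of $X_k$ and the fading between them.

W.h.p. the discs of radius $2w$ around $X_1$ and $X_2$ are disjoint, lie in the square, and are at distance at least $K^{1/4}$ from the origin. The centered configurations of the other nodes in these discs converge in total variation to independent Poisson processes. Within the disc around $X_k$, the ordering by distance to the origin agrees w.h.p. with the ordering by projection on $X_k/|X_k|$.

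By isotropy, $(\xi_1^w,\xi_2^w)$ therefore converges in law to two independent copies of the corresponding count $\xi^w$ in the Poisson model. All moments are bounded, since $\xi_k^w$ is at most the number of nodes in a disc. By exchangeability, $K^{-1}\sum_k\xi_k^w\to\mathbb E\xi^w$ in $L^2$.

By the second claim, $\mathbb E\xi^w\le C$. As $w\to\infty$, $\mathbb E\xi^w$ increases to $\lambda$, so $\lambda<\infty$, and (6) gives $2Z/K\to\lambda$. Finally, $\lambda>0$ because any two links with four distinct endpoints conflict with positive probability over the fading. □

Set
$$b=\frac{2+\alpha}4\in\Big(1,\frac\alpha2\Big),\qquad T_0=n^{\alpha(2\alpha+5)/(\alpha-2)},$$
so that $T_0^{2/\alpha}=T_0n^{-2\alpha-5}$. Call a pair $\{j,k\}$ *exceptional* if
$$\max(x_{kj},x_{jk})>n^{2\alpha}\qquad\text{or}\qquad1-1/n<\gamma^2x_{kj}x_{jk}<1 .$$

**Lemma 4.4.** *There is a constant $C_1$ such that w.h.p. the network is* regular, *meaning that:*

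- *(R1) $D_k(n^b)\le C_1n/\log n$ for all $k$;*
- *(R2) $D_k(T_0)\le T_0n^{-2\alpha-4}$ for all $k$;*
- *(R3) there are at most $K/\sqrt n$ exceptional pairs.*

*Proof.* Let $H$ be the event that all links have length at most $n$. Fix a receiver $r$, a number $T\in[1,T_0]$ and a number $z\ge1$. Put $R=T^{1/\alpha}$ and
$$L_r=\sum_{j\ne r}\min(1,Ty_{rj}).$$
Then $D_k(T)\le L_{m(k)}$. Using $z^t\le1+zt$ on $[0,1]$, conditional independence and (4), we get
$$\mathbb E[z^{L_r}\mid\text{positions}]\le\prod_{j\ne r}\Big(1+Cz\min\big\{1,(Rl_j/d_{rj})^\nu\big\}\Big).$$

We split the links into length classes, as is usual in SINR scheduling [11]. By Lemma 4.2, the transmitters with $l_j\in[\ell,2\ell)$ are $\ell$-separated. At most $C(1+t/\ell)^2$ of them lie within distance $t$ of $X_r$. Since $\nu>2$, their terms $\min\{1,(Rl_j/d_{rj})^\nu\}$ sum to at most $CR^2$. On $H$, the links with $l_j\ge1/R$ fall into $O(\log n)$ such classes.

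Each remaining link contributes a factor at most $1+Cz\min(1,d_{rj}^{-\nu})$. Given $X_r$, the product of these bounds over all $j\ne r$ has expectation at most $(1+Cz/K)^K$. Hence
$$\mathbb E[z^{L_r}\mathbf 1_H]\le\exp(CzT^{2/\alpha}\log n). \tag{7}$$

For (R1), take $T=n^b$ and $z=n^{(1-2b/\alpha)/2}$. The exponent in (7) is then $o(n)$, so $\mathbb P\{L_r>2n/\log z,\ H\}\le K^{-2+o(1)}$. For (R2), take $T=T_0$ and $z=e$. On $H$, outside an event of probability $K^{-2}$,
$$L_r\le2n+CT_0^{2/\alpha}\log n\le nT_0^{2/\alpha}.$$
A union bound over $r$ proves both properties.

For (R3), note that on $H$ the conditional probability of $y_{rj}>n^{2\alpha}$ is at most $1/(1+(nd_{rj})^\alpha)$. The expected number of such $(r,j)$ on $H$ is thus $O(K/n^2)$. By (R1), no receiver serves more than $n$ links. So there are $O_{\mathbb P}(K/n)$ exceptional pairs of the first kind.

For the second kind, $\gamma^2x_{kj}x_{jk}$ equals $\gamma^2$ if the two links share a receiver, and equals zero if one node transmits to the other. Neither value lies in $(1-1/n,1)$ for large $K$. In every other case, condition on everything except $F=F_{m(k)j}$. Then $\gamma^2x_{kj}x_{jk}=F/t$ for some $t>0$, and
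$$\mathbb P\{1-1/n<F/t<1\}\le\frac tne^{-t/2}\le\frac2n\,\mathbb P\{F/t\ge1/4\}.$$
By Lemma 4.3, the expected number of these pairs is $O(K/n)$. Markov's inequality proves (R3). □

Define the *strong* and *audible* interferers of link $k$ by
$$\mathcal S_k=\{j:x_{kj}\ge n^{-b}\}\ \subseteq\ \mathcal A_k=\{j:x_{kj}\ge1/T_0\}.$$
In a regular network,
$$|\mathcal S_k|\le\frac{C_1n}{\log n},\qquad\sum_{j\notin\mathcal S_k}x_{kj}\le n^{1-b},\qquad|\mathcal A_k|\le T_0,\qquad\sum_{j\notin\mathcal A_k}x_{kj}\le n^{-2\alpha-4}. \tag{8}$$

#### The sequences

Write $\Delta(\mathbf s,\mathbf s')=\min(|\mathbf s-\mathbf s'|,|\mathbf s+\mathbf s'|)$, which is at most $\sqrt2$ on $\Sigma$. Odlyzko [15] showed that the span of not too many random sign vectors is unlikely to contain any sign vector other than these and their negatives. We need a quantitative version for distances.

**Lemma 4.5.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $N$ be large and $1\le M\le N/\sqrt{\log N}$. Let $\mathbf s,\mathbf s_1,\dots,\mathbf s_M$ be independent and uniform on $\Sigma$, and let $E=\operatorname{span}(\mathbf s_1,\dots,\mathbf s_M)$. Then*
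$$\mathbb P\Big\{\operatorname{dist}(\mathbf s,E)<\kappa\min_j\Delta(\mathbf s,\mathbf s_j)\Big\}\le2^{-(1+\kappa)N}.$$

*Proof.* All constants in this proof are absolute. Let $\mathbf S=[\mathbf s_1\cdots\mathbf s_M]$, and let $\mathbf e_1,\dots,\mathbf e_M$ be the standard basis of $\mathbb R^M$. We claim that there are $\tau,c_0,c_1\in(0,1)$ such that the following hold with probability at least $1-e^{-c_1N}$:

- (a) all singular values of $\mathbf S$ lie in $[1/2,2]$;
- (b) every submatrix of at most $3\tau^2N$ rows has norm at most $1/4$;
- (c) $\operatorname{dist}(\mathbf S\mathbf a,\Sigma)\ge c_0$ for all $\mathbf a\in W$, where $W=\{\mathbf a:|\mathbf a|\le2,\ |\mathbf a\pm\mathbf e_j|\ge\tau\text{ for all }j\text{ and both signs}\}$.

We use two standard bounds for a $p\times M$ matrix of independent signs [16, Theorems 4.4.5 and 4.6.1]. Its norm is at most $C(\sqrt p+\sqrt M+t)$, and its singular values lie within $C(\sqrt M+t)$ of $\sqrt p$. Each bound fails with probability at most $2e^{-t^2}$.

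Take $t$ to be a small multiple of $\sqrt N$. The second bound gives (a). The first gives (b) by a union bound over row sets, once $\tau$ is small enough that $\binom N{\lfloor3\tau^2N\rfloor}\le e^{t^2/2}$ and the norm bound is at most $\sqrt N/4$.

For (c) we use a fourth-moment argument of the kind associated with the Friedgut–Kalai–Naor theorem [17]. Fix $\mathbf a\in W$. The coordinates of $\sqrt N\,\mathbf S\mathbf a$ are independent copies of a random signed sum $Y=\sum_j\pm a_j$, and
$$\mathbb E(Y^2-1)^2=(|\mathbf a|^2-1)^2+2\Big(|\mathbf a|^4-\sum_ja_j^4\Big)\ge(|\mathbf a|^2-1)^2+2|\mathbf a|^2\big(|\mathbf a|^2-\max_ja_j^2\big).$$
The right side can be small only if both $|\mathbf a|^2$ and $\max_ja_j^2$ are near one. It is therefore bounded below on $W$ by a constant depending only on $\tau$. Khintchine's inequality gives $\mathbb E(Y^2-1)^4\le C$. By the Paley–Zygmund inequality, $\big||Y|-1\big|\ge c$ with probability at least $c$.

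A Chernoff bound now gives $\operatorname{dist}(\mathbf S\mathbf a,\Sigma)\ge3c_0$ with probability at least $1-e^{-cN}$, for a suitable $c_0$. Apply this on a $c_0$-net of $W$ of size at most $(1+4/c_0)^M=e^{o(N)}$. Together with (a), this proves (c).

Next we show that (a)–(c) imply
$$\operatorname{dist}(\mathbf v,E)\ge\tfrac12\min(c_0,\tau)\min_j\Delta(\mathbf v,\mathbf s_j)\qquad\text{for every }\mathbf v\in\Sigma. \tag{9}$$
We may assume that $\operatorname{dist}(\mathbf v,E)<\min(c_0,\tau)$. Let $\mathbf S\mathbf a$ be the projection of $\mathbf v$ on $E$. By (a), $|\mathbf a|\le2$. By (c), $\mathbf a$ is within $\tau$ of some $\pm\mathbf e_j$. Thus $\mathbf w=\mathbf v\mp\mathbf s_j$ has norm at most $3\tau$.

The nonzero entries of $\mathbf w$ are $\pm2/\sqrt N$, so there are at most $3\tau^2N$ of them. By (a) and (b), every unit vector of $E$ has norm at most $1/2$ on the support of $\mathbf w$. Hence $\operatorname{dist}(\mathbf v,E)=\operatorname{dist}(\mathbf w,E)\ge|\mathbf w|/2$, which proves (9).

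Finally, let $E$ be any fixed subspace of dimension at most $M$. Take a $\delta$-net of its unit ball with at most $(3/\delta)^M$ points. Each $\mathbf v\in\Sigma$ within $\delta$ of $E$ is within $2\delta$ of a net point. Two such vectors assigned to the same net point differ in at most $4\delta^2N$ coordinates. With $h$ the binary entropy and $\delta$ a small absolute constant,
$$\mathbb P\{\operatorname{dist}(\mathbf s,E)<\delta\}\le(3/\delta)^M\,2^{h(4\delta^2)N-N}\le2^{-N}e^{c_1N/2}.$$

If $\kappa\le\frac12\min(c_0,\tau,\delta)$, the event in the lemma requires both that one of (a)–(c) fails and that $\operatorname{dist}(\mathbf s,E)<\delta$. Conditioning on $\mathbf S$, its probability is at most $2^{-N}e^{-c_1N/2}$. Decreasing $\kappa$ if necessary completes the proof. □

#### The powers

Call two links *close* if $\Delta(\mathbf s_j,\mathbf s_k)\le1/5$. Their sequences then differ, up to sign, in at most $N/100$ chips. Since $h(1/100)<0.081$, this has probability at most $2^{-0.9N}$ for large $N$. The closeness events of any two distinct pairs are independent. Define
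$$\mathcal B=\{k:\ k\text{ is close to some }j\in\mathcal A_k\},\qquad Q=\max(1,50\gamma/\kappa^2).$$

**Lemma 4.6.** *Fix $\Lambda<\infty$ and suppose that $K2^{-N}\le\Lambda$. For each regular network there is an event $\mathcal G$ on the sequences, of probability $1-o(1)$ uniformly in the network and in $N$, with the following property. On $\mathcal G$, if no two conflicting links are twins, then some $\mathbf q>0$ satisfies*
$$\mathbf q\ge\gamma I(\mathbf q),\qquad q_k=Q\ \text{ for }k\notin\mathcal B,\qquad q_k\le n^{2\alpha+3}\ \text{ for all }k .$$

*Proof.* Note that $N\ge n$ for large $K$, and that $T_0$ is a fixed power of $\log K$. Let
$$\mathcal U_k=\{k\}\cup\mathcal A_k\cup\bigcup_{j\in\mathcal A_k}\mathcal A_j,$$
which has at most $3T_0^2$ elements. Let $\mathcal G$ be the intersection of four events.

- **(G1)** Each $\mathcal U_k$ contains at most one close pair. This fails with probability at most $K(3T_0^2)^42^{-1.8N}$.
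- **(G2)** No exceptional pair consists of twins. This fails with probability at most $Kn^{-1/2}2^{1-N}$.
- **(G3)** For every $k$, and every nonempty $V\subseteq\mathcal A_k$ that differs from $\mathcal S_k$ in at most three elements,
$$\operatorname{dist}\big(\mathbf s_k,\operatorname{span}\{\mathbf s_j:j\in V\}\big)\ge\kappa\min_{j\in V}\Delta(\mathbf s_k,\mathbf s_j).$$
By (8) and Lemma 4.5, this fails with probability at most $K(T_0+1)^32^{-(1+\kappa)N}$.
- **(G4)** If $N>3n$, then $\mathcal B$ is empty. This fails with probability at most $KT_02^{-2.7n}$.

All four bounds are $o(1)$. Assume now that $\mathcal G$ holds and that no two conflicting links are twins.

By (G1), link $k$ has at most one twin in $\mathcal A_k$. Call it $t(k)$ when it exists. Define
$$q_k=\begin{cases}Q,&k\notin\mathcal B,\\ QN,&k\in\mathcal B\text{ and }t(k)\text{ does not exist},\\ QN+\gamma x_{k\,t(k)}\,q_{t(k)},&t(k)\text{ exists.}\end{cases} \tag{10}$$

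To see that (10) has a positive solution, suppose that both $j=t(k)$ and $t(j)$ exist. Then $\{k,j\}$ and $\{j,t(j)\}$ are close pairs in $\mathcal U_k$, so $t(j)=k$. This pair is neither conflicting nor exceptional, so $1-\gamma^2x_{kj}x_{jk}\ge1/n$. The two equations have the solution
$$q_k=QN\,\frac{1+\gamma x_{kj}}{1-\gamma^2x_{kj}x_{jk}},$$
and symmetrically for $q_j$. In every other case, (10) defines $q_k$ directly. By (G2) and (G4), all $k\in\mathcal B$ satisfy
$$q_k\le3Qn^2(1+\gamma n^{2\alpha})\le n^{2\alpha+3}.$$

We bound $I_k(\mathbf q)$ with a partial zero-forcing receiver, a device used for typical links in [7]. Here the receiver nulls
$$V_k=\big(\mathcal S_k\cup(\mathcal B\cap\mathcal A_k)\big)\setminus\{t(k)\}.$$
Terms involving $t(k)$ are omitted when it does not exist. Every member of $\mathcal B\cap\mathcal A_k$ belongs to a close pair in $\mathcal U_k$, so there are at most two such members. Hence (G3) applies to $V_k$ whenever $V_k$ is nonempty.

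Let $\delta_k$ be the distance from $\mathbf s_k$ to the span of the sequences in $V_k$. The set $V_k$ contains no twin of $k$, and non-twins have $\Delta\ge2/\sqrt N$. Therefore
$$\delta_k\ge\frac\kappa5\quad(k\notin\mathcal B),\qquad\delta_k\ge\frac\kappa{5\sqrt N}\quad(k\in\mathcal B).$$

Let $\mathbf c$ be $\delta_k^{-2}$ times the component of $\mathbf s_k$ orthogonal to that span. Then $\mathbf c^T\mathbf s_k=1$ and $|\mathbf c|^2=\delta_k^{-2}$. An interferer outside $V_k\cup\{t(k)\}$ either lies outside $\mathcal A_k$, or lies outside $\mathcal S_k$ and has $q_j=Q$. By (8), these interferers satisfy
$$\sum_{j\notin V_k\cup\{t(k)\}}x_{kj}q_j\le\epsilon_K:=Qn^{1-b}+1/n\to0 .$$
It follows that
$$I_k(\mathbf q)\le\frac{1+\epsilon_K}{\delta_k^2}+x_{k\,t(k)}\,q_{t(k)}. \tag{11}$$
Once $\epsilon_K\le1$, the first term is at most $Q/\gamma$ for $k\notin\mathcal B$ and at most $QN/\gamma$ for $k\in\mathcal B$. Comparison with (10) gives $\gamma I_k(\mathbf q)\le q_k$. □

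*Proof of Theorem 4.1.* It suffices to consider sequences of pairs $(K,N)$ along which $K\to\infty$ and $K2^{-N}\to\mu\in[0,\infty]$.

View the classes $\{\mathbf s_k,-\mathbf s_k\}$ as a uniform random coloring of the conflict graph with $2^{N-1}$ colors. Let $Y$ count the monochromatic edges, which are the pairs of conflicting twins. Given the network, $Y$ is a sum of $Z$ pairwise independent indicators of mean $2^{1-N}$. By Lemma 4.3, $Z2^{1-N}\to\lambda\mu$ in probability.

If $\mu=\infty$, Chebyshev's inequality gives $Y>0$ w.h.p. Lemma 3.2 then gives both assertions.

If $\mu<\infty$, Fact 3.1 and Lemmas 3.2, 4.4 and 4.6 show that w.h.p. an equilibrium exists if and only if $Y=0$. We now use the Poisson limit for random colorings, due to Barbour, Holst and Janson, in the form of [18, Theorem 1.1]. It applies to any random graph colored uniformly and independently of the graph, when the number of colors tends to infinity. If the ratio of edges to colors tends in probability to a finite constant, then the number of monochromatic edges is asymptotically Poisson with that mean. Thus $\mathbb P\{Y=0\}\to e^{-\lambda\mu}$. □

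## 5 The Social Optimum

If link $k$ were alone, its best power would be $p_k^0=\gamma\sigma^2/g_{m(k)k}$, and its utility would be $u_k^0=R_0f(\gamma)/p_k^0$. By (1) and (2), no allocation gives it more than $u_k^0$. At the equilibrium,
$$\frac{u_k^*}{u_k^0}=\frac{p_k^0}{p_k^*}=\eta_k,\qquad\text{where }\ \eta_k=\frac1{I_k(\mathbf q^*)}=\frac\gamma{q_k^*}\le1 .$$

The global problem posed in [1] is to maximize a weighted sum of utilities. It is treated there under the restriction that all SINRs are equal. The next theorem shows that the equilibrium asymptotically solves the unrestricted problem.

**Theorem 5.1.** *Suppose that $K\to\infty$ and $K2^{-N}\to0$. Then the equilibrium exists w.h.p. and has the following properties.*

*(a) The average relative loss is $K^{-1}\sum_k(1-\eta_k)=O_{\mathbb P}(1/N)$.*

*(b) Let $w_k\ge0$ be weights, not all zero, that may depend on the network but not on the sequences. With the supremum taken over all powers and linear receivers,*
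$$\frac{\sum_kw_ku_k^*}{\sup\sum_kw_ku_k}\ \ge\ \frac{\sum_kw_ku_k^*}{\sum_kw_ku_k^0}=1-O_{\mathbb P}\Big(\frac{\log K}{N\log\log K}\Big).$$

*(c) $\max_kp_k^*/\max_kp_k^0\to1$ in probability.*

By (c), a power limit that exceeds the needs of the isolated links by any fixed factor greater than one suffices w.h.p. for the whole network.

*Proof.* Condition on a regular network. Let $\mathcal E$ be the event that $\mathcal G$ holds and an equilibrium exists. On $\mathcal E$ we have $\mathbf q^*\le\mathbf q$, with $\mathbf q$ from Lemma 4.6. Let $\mathcal E_k$ be the event that $\mathcal B$ misses $\mathcal A_k\cup\{k\}$. Then
$$\mathbb P(\mathcal E_k^c)\le2T_0^2\,2^{-0.9N}\le1/N. \tag{12}$$

Fix $k$. Put $\bar q_j=Q$ for $j\in\mathcal A_k$, and $\bar q_j=n^{2\alpha+3}$ otherwise. The matrix $\bar{\mathbf A}=\mathbf I+\sum_jx_{kj}\bar q_j\mathbf s_j\mathbf s_j^T$ is independent of $\mathbf s_k$. On $\mathcal E\cap\mathcal E_k$, monotonicity gives $\eta_k\ge\mathbf s_k^T\bar{\mathbf A}^{-1}\mathbf s_k$.

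Adding $t\,\mathbf s\mathbf s^T$, with $|\mathbf s|=1$ and $t\ge0$, to a matrix $\mathbf A\succeq\mathbf I$ lowers $\operatorname{tr}\mathbf A^{-1}$ by
$$\frac{t\,\mathbf s^T\mathbf A^{-2}\mathbf s}{1+t\,\mathbf s^T\mathbf A^{-1}\mathbf s}\le\min(1,t).$$
With (8), this gives $N-\operatorname{tr}\bar{\mathbf A}^{-1}\le QD_k(1)+1$. Averaging over the sequences and using (12),
$$\mathbb E[(1-\eta_k)\mathbf 1_{\mathcal E}\mid\text{network}]\le\frac{QD_k(1)+2}N .$$
Markov's inequality now gives (a), since $\mathbb ED_k(1)\le C$. It also gives (b), since $D_k(1)\le C_1n/\log n$ for every $k$ and the numbers $w_ku_k^0$ are determined by the network.

For (c), write $v_k=p_k^0/(\gamma\sigma^2)=l_k^\alpha/F_{m(k)k}$. W.h.p. at least $K/2$ links have $l_k\ge1/n$, and one of these has $F_{m(k)k}\le n/K$. So w.h.p. $\max_kv_k\ge Kn^{-\alpha-1}$.

On $\mathcal E$, every $\eta_k$ is at least $n^{-2\alpha-4}$. A link with $v_k\le Kn^{-3\alpha-5}$ therefore has $p_k^*\le\max_jp_j^0$. Since $\mathbb P\{v_k>t\}\le\mathbb El_k^\alpha/t\le C/t$, w.h.p. at most $n^{3\alpha+6}$ links remain. They are determined by the network.

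For a remaining link $k$, on $\mathcal E\cap\mathcal E_k$ we have $V_k=\mathcal S_k$, and (11) gives
$$\eta_k\ge\frac{1-|\mathbf P_k\mathbf s_k|^2}{1+\epsilon_K},$$
where $\mathbf P_k$ projects on the span of the sequences in $\mathcal S_k$. Take a $1/2$-net of the unit sphere of that span and apply Hoeffding's inequality. For each fixed $\epsilon>0$,
$$\mathbb P\{|\mathbf P_k\mathbf s_k|^2>\epsilon\}\le5^{|\mathcal S_k|}e^{-\epsilon N/8}=e^{-\epsilon N/8+o(N)}.$$
Since $N\ge n$, this bound and the first bound in (12) remain $o(1)$ when multiplied by $n^{3\alpha+6}$. So $\eta_k\to1$ in probability, uniformly over the remaining links. This proves (c). □

## 6 Other Receivers and Sequences

The decorrelator of [1] needs $N\ge K$. For the exponent $\alpha=4$ used in the simulations, the next theorem shows that the matched filter also needs $N$ at least of order $K$.

**Theorem 6.1.** *Suppose that every link must use the matched filter $\mathbf c=\mathbf s_k$. If $N=o(K^{\alpha/4})$, then w.h.p. there is no equilibrium. If $N\ge K^{\alpha/4}(\log K)^{3\alpha}$, then w.h.p. there is one.*

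With MMSE receivers, on the other hand, no design of the sequences can save more than a factor of order $\log\log K$ in processing gain.

**Theorem 6.2.** *There are constants $c,C>0$, depending only on $\alpha$ and $\gamma$, such that the following hold for the network of Section 2 when the receivers are freely chosen.*

*(a) W.h.p. no choice of unit vectors $\mathbf s_k\in\mathbb R^N$ with $N\le c\log K/\log\log K$ admits an equilibrium, even if the choice depends on the network.*

*(b) If $N\ge C\log K/\log\log K$ and the $\mathbf s_k$ are uniform on the unit sphere, independent of each other and of the network, then w.h.p. an equilibrium exists.*

| Receiver | Sequences | Processing gain needed |
|---|---|---|
| Matched filter | random binary | $K^{\alpha/4+o(1)}$ |
| Decorrelator | any | at least $K$ |
| MMSE | random binary | $\log_2K+O(1)$ |
| MMSE | random spherical or optimal real | $\Theta(\log K/\log\log K)$ |

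**Table 1. Processing gain needed for all $K$ links to meet a fixed SINR target.**

### 6.1 Proof of Theorem 6.1

Let $\rho_{kj}=\mathbf s_k^T\mathbf s_j$. The equilibrium equations are now
$$q_k=\gamma\Big(1+\sum_jx_{kj}\rho_{kj}^2q_j\Big).$$
They have a positive solution if and only if the matrix $(\gamma x_{kj}\rho_{kj}^2)$ has spectral radius below one.

*Nonexistence.* The case of bounded $N$ follows from Theorem 4.1 and Fact 3.1, so assume that $N\to\infty$. Choose $\epsilon\to0$ with $K\epsilon^2\to\infty$ and $N^2\epsilon^\alpha\to0$.

Place $\Theta(K)$ disjoint unit discs in the square, with centers at distance at least 10 from the origin. For a disc with center $z$, let $e=z/|z|$. Call the disc *marked* if it contains exactly four nodes, which can be labeled $1,2,3,4$ so that:

- $X_1$, $X_2$ and $X_4$ are within $10^{-3}$ of $z-e/10$, $z$ and $z+e/10$, respectively;
- $X_3$ is within $\epsilon/10$ of $X_2+\epsilon e$;
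- all fading variables between these four nodes lie in $[1,2]$.

Each disc is marked with probability $\Theta(\epsilon^2)$. Given their node counts, the configurations in two discs are independent. So the probability that both are marked is $1+O(1/K)$ times the product of the two probabilities. By Chebyshev's inequality, w.h.p. some disc is marked.

In a marked disc, $|X_1|<|X_2|<|X_3|<|X_4|$ and $d_{34}<d_{24}$. Hence $m(4)=3$ and $m(2)=1$, and
$$x_{42}x_{24}=\frac{g_{32}\,g_{14}}{g_{12}\,g_{34}}\ge c\,\epsilon^{-\alpha}.$$
Select a marked disc using the network alone. By the central limit theorem, $N\rho_{24}^2$ is bounded away from zero in probability. So $\gamma^2x_{42}x_{24}\rho_{24}^4\to\infty$ in probability, and w.h.p. the spectral radius exceeds one.

*Existence.* By Hoeffding's inequality, w.h.p. $\rho_{kj}^2\le6n/N$ for all $j\ne k$. Let $\varrho$ be the spectral radius of $(x_{kj})$. It suffices to show that $\varrho<N/(6\gamma n)$.

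The number $\varrho^2$ is at most the largest row sum of the squared matrix. Since $2/\alpha<1$,
$$\varrho^{4/\alpha}\le\sum_r\sum_{j\ne r}\ \sum_{i\notin\{j,m(j)\}}\big(y_{rj}\,y_{m(j)i}\big)^{2/\alpha}.$$
W.h.p. all links have length at most $n$ and all distances between nodes are at least $1/K$. Put $\phi_{rj}=\max(d_{rj},1/K)^{-2}$. On this event, (4) bounds the conditional expectation of the sum by $Cn^4J$, where
$$J=\sum\phi_{rj}\,\mathbf 1\{d_{jr'}\le n\}\,\phi_{r'i}.$$
This sum runs over $(r,j,r',i)$ with $r\ne j$, $r'\ne j$ and $i\notin\{j,r'\}$.

Integrating a factor $\phi$ over one uniform endpoint gives at most $Cn/K$. Integrating the indicator gives at most $\pi n^2/K$. If the four indices are distinct, the three factors lie along a path. Integrating successively over its end vertices, never over the access point, bounds the expected contribution by $CKn^4$.

Otherwise $r=r'$ or $r=i$. Dropping the indicator then leaves a path on three vertices, with expected contribution at most $CKn^2$.

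By Markov's inequality, w.h.p. $\varrho\le(Kn^9)^{\alpha/4}$. This is less than $N/(6\gamma n)$ when $N\ge K^{\alpha/4}n^{3\alpha}$. □

### 6.2 Proof of Theorem 6.2

(a) Let $M=\lfloor n/((4\alpha+4)\log n)\rfloor$. By Lemma 4.2, w.h.p. there are at least $K/4$ links with lengths in $[1/n,n]$ whose transmitters have depths of the same parity in the routing tree. None of these transmitters is the receiver of another.

Cover the square by at most $2K/n^2$ cells of side $n$. Within each cell, divide these transmitters into groups of $M$ and discard the remainder. This gives at least $K/(8M)$ disjoint groups.

For $j$ and $k$ in one group, $l_j/d_{m(k)j}\ge1/(3n^2)$. Suppose that every $j$ in the group satisfies
$$F_{m(j)j}\le\frac1{M(3n^2)^\alpha},\qquad F_{rj}\ge\frac1M\quad\text{for each receiver }r\ne m(j)\text{ of the group}.$$
Then $x_{kj}\ge1$ for all distinct $j,k$ in the group. Given the positions, this event has probability at least $(6M(3n^2)^\alpha)^{-M}\ge K^{-1/2}$, independently for different groups. So w.h.p. it occurs for some group.

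Suppose that some sequences, receivers $\mathbf c_k$ and powers give all links of this group SINR at least $\gamma$. Consider the $M\times M$ matrix
$$G_{kj}=(\mathbf c_k^T\mathbf s_j)\sqrt{q_j/q_k}.$$
It has rank at most $N$ and unit diagonal. The SINR constraints give $\sum_{j\ne k}G_{kj}^2\le1/\gamma$. By the standard trace bound on rank,
$$M^2=(\operatorname{tr}G)^2\le N\|G\|_F^2\le NM(1+1/\gamma).$$
Thus $N\ge M\gamma/(1+\gamma)$.

(b) Condition on a regular network, and take $C\ge2C_1$. Set $q_k=n^{b-1}$ for all $k$, and let receiver $k$ null $\mathcal S_k$. As in (11), the bounds (8) give $I_k(\mathbf q)\le2/\delta_k^2$, where $\delta_k$ is now the distance from $\mathbf s_k$ to the span of the sequences in $\mathcal S_k$. By Fact 3.1, it suffices that $\delta_k^2\ge2\gamma n^{1-b}$ for all $k$.

The orthogonal complement of that span has dimension at least $N/2$. The lower-tail bound for projections of a uniform unit vector [19, Lemma 2.2] then gives
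$$\mathbb P\{\delta_k^2\le t\}\le(2et)^{N/4}\qquad\text{for }t<1/(2e).$$
The total failure probability is at most $K(4e\gamma n^{1-b})^{N/4}$. This tends to zero when $N\ge Cn/\log n$ and $C$ is large enough. □

## 7 Conclusion

In the planar network of Betz and Poor, random binary spreading with MMSE receivers and selfish power control supports a number of links proportional to $2^N$. With high probability, the only obstruction is a pair of conflicting links that draw the same sequence. When $K=o(2^N)$, the equilibrium is asymptotically as energy-efficient as a network without interference, and it needs asymptotically the same peak power. Matched filters support only polynomially many links. These results are consistent with the two effects seen in the simulations of [1], although our estimates are asymptotic and give no numerical guarantee at $K=100$.

The results concern link SINRs and bits per joule rather than end-to-end throughput. They rely on full-duplex nodes, routing based only on positions, and the pure power-law gain model. In particular, the matched-filter lower bound uses the behavior of that model at short distances. Half-duplex operation and the sharp constants in Theorem 6.2 are left open.

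## References

[1] S. Betz and H. V. Poor, "Energy efficiency in multi-hop CDMA networks: A game theoretic analysis," arXiv:cs/0605098, 2006.

[2] S. Betz and H. V. Poor, "Energy efficiency in multi-hop CDMA networks: A game theoretic analysis considering operating costs," arXiv:0801.3640, 2008.

[3] F. Meshkati, H. V. Poor, S. C. Schwartz and N. B. Mandayam, "An energy-efficient approach to power control and receiver design in wireless data networks," *IEEE Trans. Commun.*, vol. 53, 2005.

[4] D. N. C. Tse and S. V. Hanly, "Linear multiuser receivers: Effective interference, effective bandwidth and user capacity," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[5] S. Buzzi and H. V. Poor, "Joint receiver and transmitter optimization for energy-efficient CDMA communications," arXiv:0712.1339, 2007.

[6] S. Govindasamy, D. W. Bliss and D. H. Staelin, "Spectral efficiency in single-hop ad-hoc wireless networks with interference using adaptive antenna arrays," *IEEE J. Sel. Areas Commun.*, vol. 25, 2007.

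[7] N. Jindal, J. G. Andrews and S. Weber, "Multi-antenna communication in ad hoc networks: Achieving MIMO gains with SIMO transmission," arXiv:0809.5008, 2008.

[8] A. L. Moustakas, P. Mertikopoulos and N. Bambos, "Power optimization in random wireless networks," arXiv:1202.6348, 2012.

[9] R. Negi and A. Rajeswaran, "Capacity of ultra wide band wireless ad hoc networks," arXiv:cs/0508095, 2005.

[10] R. Vaze, "Percolation and connectivity on the signal to interference ratio graph," arXiv:1105.5895, 2011.

[11] M. M. Halldórsson and T. Tonoyan, "Wireless aggregation at nearly constant rate," arXiv:1712.03053, 2017.

[12] F. Baccelli and C. Bordenave, "The radial spanning tree of a Poisson point process," *Ann. Appl. Probab.*, vol. 17, 2007.

[13] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, 1995.

[14] S. Ulukus and R. D. Yates, "Adaptive power control and MMSE interference suppression," *Wireless Networks*, vol. 4, 1998.

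[15] A. M. Odlyzko, "On subspaces spanned by random selections of ±1 vectors," *J. Combin. Theory Ser. A*, vol. 47, 1988.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[17] E. Friedgut, G. Kalai and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.

[18] B. B. Bhattacharya, P. Diaconis and S. Mukherjee, "Universal limit theorems in graph coloring problems with connections to extremal combinatorics," arXiv:1310.2336, 2013.

[19] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures Algorithms*, vol. 22, 2003.
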